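# Privately Learning Mixtures of Gaussians with a Nearly Optimal Number of Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study density estimation for mixtures of unbounded Gaussians under $(\varepsilon,\delta)$-differential privacy. We show that

$$\widetilde O\left(\frac{kd}{\alpha^2}+\frac{kd}{\alpha\varepsilon}+\frac{k\log(1/\delta)}{\alpha\varepsilon}\right)$$

samples suffice to learn a mixture of $k$ axis-aligned Gaussians in $\mathbb R^d$ to total variation error $\alpha$. For small $\delta$, we prove a lower bound that matches this up to one factor of $\log(kd/\alpha)$. For arbitrary covariance matrices we obtain the same upper bound with $d^2$ in place of $d$, which meets a lower bound of Ashtiani, Majid, and Narayanan up to logarithmic factors. For both classes, earlier upper bounds were at least quadratic in $k$ whenever $d\ge2$. For $d=1$ our bounds are tight up to a constant factor. Our learner is also proper and agnostic.

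The algorithm scans ellipsoids in order of increasing volume. It reports those that are well filled by data and deletes the points inside them. Each point is deleted at most once, so the privacy cost does not grow with the number of components.

## 1 Introduction

Without privacy, the sample complexity of learning a Gaussian mixture in total variation distance is governed by the number of parameters. For $k$ components in $\mathbb R^d$ and error $\alpha$, it is $\widetilde\Theta(kd/\alpha^2)$ when the components are axis-aligned and $\widetilde\Theta(kd^2/\alpha^2)$ in general [SOAJ14, ABH+20]. No boundedness or separation of the components is needed.

We ask whether the same holds under differential privacy [DMNS06]. If the parameters are bounded, one can apply private hypothesis selection to a finite cover [BKSW19]. If they are not, the learner must first find out, privately, roughly where the components are and what their scales are. This step has been the bottleneck.

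Aden-Ali, Ashtiani, and Liaw [AAL21] gave the first solution for axis-aligned components, using $\widetilde O(k^2d\log^{3/2}(1/\delta)/\alpha^2\varepsilon)$ samples. Afzali, Ashtiani, and Liaw then handled arbitrary covariances, first in the realizable setting [AAL24a] and later in the agnostic setting [AAL24b]. Ashtiani, Majid, and Narayanan [AMN24] obtained the best realizable bound for arbitrary covariances that we know of. Their results are nearly optimal when $d=1$ and when $d\ge k^2\log^2(1/\delta)$. They leave a polynomial gap in between, and they do not improve the dependence $k^2d$ for axis-aligned mixtures.

### 1.1 Main Results

We close both gaps. The statements in this section are for failure probability $1/3$. Write $\mathrm{OPT}$ for the total variation distance from the data distribution to the class being learned, so that $\mathrm{OPT}=0$ in the realizable setting.

**Theorem 1.1 (Informal).** *Let $\alpha,\varepsilon,\delta\in(0,1)$. Mixtures of $k$ axis-aligned Gaussians in $\mathbb R^d$ can be learned to error $3\,\mathrm{OPT}+\alpha$ under $(\varepsilon,\delta)$-differential privacy from*

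$$O\left(\Big(\frac{kd}{\alpha^2}+\frac{kd}{\alpha\varepsilon}\Big)\log\frac{2kd}{\alpha}+\frac{k\log(1/\delta)}{\alpha\varepsilon}\right)$$

*samples. The same holds for mixtures of $k$ arbitrary Gaussians, with $d^2$ in place of $d$.*

Theorem 5.1 is the formal version. The table compares it with earlier bounds, omitting logarithmic factors.

| Components | Reference | Samples | Error |
|---|---|---|---|
| axis-aligned | [AAL21] | $\frac{k^2d\log^{3/2}(1/\delta)}{\alpha^2\varepsilon}$ | $\alpha$ (realizable) |
| axis-aligned | **this paper** | $\frac{kd}{\alpha^2}+\frac{kd+k\log(1/\delta)}{\alpha\varepsilon}$ | $3\,\mathrm{OPT}+\alpha$ |
| arbitrary | [AAL24b] | $\frac{k^2d^4\log(1/\delta)}{\alpha^2\varepsilon}$ | $21\,\mathrm{OPT}+\alpha$ |
| arbitrary | [AMN24] | $\frac{kd^2}{\alpha^2}+\frac{kd^2+k^{1.5}d^{1.75}\log^{0.5}(1/\delta)+k^{1.5}\log^{1.5}(1/\delta)}{\alpha\varepsilon}+\frac{k^2d}{\alpha}$ | $\alpha$ (realizable) |
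| arbitrary | **this paper** | $\frac{kd^2}{\alpha^2}+\frac{kd^2+k\log(1/\delta)}{\alpha\varepsilon}$ | $3\,\mathrm{OPT}+\alpha$ |

The last row matches, up to logarithmic factors, the lower bound of [AMN24, Theorem 1.6]. That bound holds for $k\ge2$, small $\alpha$ and $\varepsilon$, and $\delta\le(\alpha\varepsilon/d)^{O(1)}$. Our axis-aligned bound is nearly optimal as well.

**Theorem 1.2 (Informal).** *Let $k\ge2$, let $\alpha$ be small, and let $\delta\le\varepsilon^2/\sqrt d$. Even if every covariance matrix is the identity, learning a mixture of $k$ Gaussians under $(\varepsilon,\delta)$-differential privacy requires*

$$\Omega\left(\frac{kd}{\alpha^2}+\frac{kd}{\alpha\varepsilon}+\frac{k\log(1/\delta)}{\alpha\varepsilon}\right)$$

*samples.*

The first term is known from [SOAJ14], and the third is known up to logarithmic factors from [AMN24]. Appendix B derives all three by standard methods, with no logarithmic loss.

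Aden-Ali, Ashtiani, and Liaw also asked for the univariate sample complexity up to constants. It was found up to logarithmic factors in [AMN24], and we remove those factors.

**Theorem 1.3 (Informal version of Corollary 5.2).** *Let $k\ge2$, let $\alpha$ be small, and let $\delta\le\min\{\varepsilon^2,\alpha/k\}$. The private sample complexity of mixtures of $k$ univariate Gaussians is*

$$\Theta\left(\frac{k}{\alpha^2}+\frac{k\log(1/\delta)}{\alpha\varepsilon}\right).$$

### 1.2 Techniques

We keep the two-stage plan of [AAL21]. The first stage privately produces a list that contains an approximation of every significant component. The second privately selects a mixture of members of the list. Our contribution is the first stage, where two losses must be avoided.

**Finding a scale.** One sample says nothing about variance. The algorithm of [AAL21] therefore pairs up samples, but both members of a pair come from a given component of weight $\omega$ only with probability $\omega^2$. We instead give each candidate ellipsoid a score: the number of its data points that must be deleted before the rest fit in a thin slab. A component contributes a constant fraction of its samples to the score of the right ellipsoid. On the other hand, an ellipsoid with positive score is roughly determined by $d+1$ data points, so there are few such ellipsoids on any dataset.

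**Finding many components.** The algorithm of [AMN24] finds one component at a time and pays for composition. We make a single pass over the ellipsoids, from small volume to large. We accept each with a probability that grows with its current score, and on acceptance we delete its points. Adding a data point makes no rejection more likely, and it helps at most one acceptance. This gives a one-sided privacy guarantee, which subsampling turns into differential privacy.

**Why deletion does no harm.** The samples of a component $f$ may be deleted before its own ellipsoid is reached. Using the one-sided guarantee again, we show that some earlier accepted ellipsoid must then have noticeable probability under $f$. This bounds the spread of $f$ in every direction relative to that ellipsoid, while the order of the scan bounds the determinant of $f$ from below. These facts do not give a good spectral approximation of $f$. They do confine $f$ to a set with a small cover, which is all that the second stage needs.

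**Origins of the ideas.** Charging a data point only when it is deleted goes back to private set cover [GLM+10] and to a variant of the sparse vector technique [KMS21]. The route through one-sided privacy and subsampling is due to Ghazi, Kamath, Kumar, Manurangsi, and Sealfon [GKK+24], and our scan is a version of their repeated above-threshold algorithm. We extend it to infinitely many candidates by ignoring those with score zero, as in the choosing mechanism [BNS13] and sparse selection [GKM20]. Scores that count altered points, and bounds on the number of candidates through sample compression and volume, were used for Gaussian mixtures in [AMN24]. The moment argument in Claim 3.4 adapts the proof that privacy implies generalization [DFH+15]. The new ingredients are the slab score, the scan by volume, and the proof that one scan locates every component.

### 1.3 Open Problems

For $d\ge2$, a factor of $\log(kd/\alpha)$ separates Theorems 1.1 and 1.2, and we do not know whether it is needed. We have not tried to optimize the dependence on the failure probability. Finally, our results concern sample complexity only. It would be interesting to attain them in polynomial time for fixed $d$.

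### 1.4 Additional Related Work

Afzali et al. [AAB+26] recently proved that every learnable class of distributions is privately learnable. Their reductions at least square the non-private sample complexity of the classes studied here. Private estimation of the parameters of a mixture, which requires separation assumptions, is studied in [NRS07, KSSU19, ArAL23]. For a single unbounded Gaussian, see [AAK21] and the references there.

## 2 Preliminaries

We write $\log$ for the logarithm to base 2, and $\|\cdot\|$ for the Euclidean or operator norm. When the order of a dataset $D$ is irrelevant, we treat it as a multiset. Then $D+W$ is the multiset union, $D\setminus E$ consists of the points of $D$ outside the set $E$, and $|D\cap E|$ counts points with multiplicity.

We treat two classes of non-degenerate Gaussians on $\mathbb R^d$ together, using the following notation.

| | Axis-aligned case | General case |
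|---|---|---|
| class $\mathcal G$ | Gaussians with diagonal covariance | all Gaussians |
| matrices $\mathcal M$ | diagonal $d\times d$ matrices | all $d\times d$ matrices |
| directions $\mathcal U$ | $e_1,\dots,e_d$ | all unit vectors |
| $p=\dim\mathcal M+d$ | $2d$ | $d^2+d$ |

For $f=\mathcal N(\mu_f,\Sigma_f)\in\mathcal G$, let $A_f=\Sigma_f^{1/2}\in\mathcal M$ and $z_f(x)=A_f^{-1}(x-\mu_f)$. The class of mixtures of $k$ members of $\mathcal G$ is denoted $k\text{-mix}(\mathcal G)$.

### 2.1 Distribution Learning

Let $d_{\mathrm{TV}}(f,g)=\sup_E|f(E)-g(E)|$ and $d_{\mathrm{TV}}(g,\mathcal F)=\inf_{f\in\mathcal F}d_{\mathrm{TV}}(g,f)$. For finite measures $f$ and $g$, let $f\wedge g$ be the largest measure dominated by both, and let $|f\wedge g|$ be its mass. For distributions, $|f\wedge g|=1-d_{\mathrm{TV}}(f,g)$.

**Definition 2.1 (Agnostic learner).** An algorithm is a *proper $3$-agnostic learner* for $\mathcal F$ with parameters $\alpha,\beta$ if the following holds for every distribution $g$. Given i.i.d. samples from $g$, it outputs $\widehat g\in\mathcal F$ such that $d_{\mathrm{TV}}(g,\widehat g)\le3\,d_{\mathrm{TV}}(g,\mathcal F)+\alpha$ with probability at least $1-\beta$.

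**Definition 2.2 (List-decodable learner).** An algorithm is an *$L$-list-decodable learner* for $\mathcal F$ with parameters $\alpha,\beta,\omega$ if it always outputs a set $\widehat{\mathcal F}\subseteq\mathcal F$ of size at most $L$, and the following holds for every $f\in\mathcal F$ and every distribution $g$ with $|f\wedge g|\ge\omega$. Given i.i.d. samples from $g$, its output satisfies $d_{\mathrm{TV}}(f,\widehat{\mathcal F})\le\alpha$ with probability at least $1-\beta$.

The definition in [AAL21] covers only distributions of the form $g=\omega f+(1-\omega)g'$. The stronger requirement above is what makes our learner agnostic.

**Lemma 2.3 (Uniform convergence; see [DL01]).** *There is an absolute constant $C$ with the following property. Let $\mathcal Y$ be a family of sets of VC dimension at most $V$, where $V\ge1$. Let $g_n$ be the empirical distribution of $n\ge C(V+\log(1/\beta))/\alpha^2$ i.i.d. samples from $g$. Then $\sup_{E\in\mathcal Y}|g_n(E)-g(E)|\le\alpha$ with probability at least $1-\beta$.*

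### 2.2 Differential Privacy

**Definition 2.4 ([DMNS06, DKM+06]).** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if

$$\Pr[\mathcal A(D)\in O]\le e^\varepsilon\Pr[\mathcal A(D')\in O]+\delta$$

for every event $O$ and all datasets $D,D'$ of equal length that differ in one entry.

Post-processing preserves this property. So does parallel composition, in which two $(\varepsilon,\delta)$-DP algorithms run on disjoint parts of the data and the second may depend on the output of the first.

For the second stage we use the private minimum distance estimator of [AAK21]. Appendix A recalls the short proof of the form we need.

**Lemma 2.5 (Private hypothesis selection).** *Let $\mathcal K$ be a finite set of densities. Let $\mathcal Y$ be a family of sets of VC dimension at most $V$ such that $d_{\mathrm{TV}}(f,f')=\sup_{E\in\mathcal Y}|f(E)-f'(E)|$ for all $f,f'\in\mathcal K$. Then $\mathcal K$ has an $(\varepsilon,0)$-DP proper $3$-agnostic learner that uses*

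$$O\left(\frac{V+\log(2/\beta)}{\alpha^2}+\frac{\log(2|\mathcal K|/\beta)}{\alpha\varepsilon}\right)$$

*samples. One can always take $V=2\log|\mathcal K|$.*

## 3 Private Peeling

This section describes the scan in a form that makes no reference to Gaussians.

**Definition 3.1 (Peeling system).** An *$(m,N)$-peeling system* consists of a countable set $\Theta$ of candidates with a total order $\prec$. Each $\theta\in\Theta$ has a measurable region $E_\theta$ and a measurable integer-valued score $s_\theta$ on finite multisets. We require:

- **(P1)** $s_\theta(\emptyset)=0$, and $0\le s_\theta(D+x)-s_\theta(D)\le\mathbf 1[x\in E_\theta]$ for all $D$ and $x$.
- **(P2)** If $|D|\le m$, then at most $N$ candidates have $s_\theta(D)>0$.

Given an integer threshold $T\ge1$, define acceptance probabilities by

$$\pi(0)=0,\qquad \pi(s)=\min\{1,2^{s-T}\}\quad\text{for }s\ge1.$$

> **Algorithm 1: `Peel`$(T,D)$**
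>
> **Input:** a multiset $D$ of at most $m$ points. **Output:** a finite set $S\subseteq\Theta$.
>
> 1. Set $S\gets\emptyset$ and $D_{\rm rem}\gets D$.
> 2. Visit the candidates with $s_\theta(D)>0$ in increasing order. Accept $\theta$ with probability $\pi(s_\theta(D_{\rm rem}))$. On acceptance, add $\theta$ to $S$ and set $D_{\rm rem}\gets D_{\rm rem}\setminus E_\theta$.
> 3. Return $S$.

> **Algorithm 2: `Private-Peel`$(\varepsilon,m,T,X)$**
>
> **Input:** a dataset $X$ of $mb$ points, where $b=\lceil2/\varepsilon\rceil$. **Output:** a finite set $S\subseteq\Theta$.
>
> 1. Split $X$ into $m$ consecutive blocks of size $b$.
> 2. Independently for each block, take nothing with probability $1/2$, and otherwise take one uniformly random entry. Let $D$ be the multiset of points taken.
> 3. Return `Peel`$(T,D)$.

**Theorem 3.2.** *Fix an $(m,N)$-peeling system with $N\ge1$, and integers $t\ge1$ and $T\ge2t+\log N$. Algorithm 2 is $(\varepsilon,2^{-t})$-DP and outputs at most $m$ candidates.*

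*Suppose further that $X$ is drawn i.i.d. from $g$, where $g\ge\omega h$ for a distribution $h$ and some $\omega\in(0,1)$. Suppose that $\theta^*\in\Theta$ satisfies*

$$\Pr_{Y\sim h^r}[s_{\theta^*}(Y)<2T]\le2^{-t}\quad\text{for every integer }r\ge\omega m/4.\tag{1}$$

*Then, with probability at least $1-3\cdot2^{-t}-e^{-\omega m/16}$, the output contains either $\theta^*$ or some $\theta\prec\theta^*$ with $h(E_\theta)\ge1/(4m^2)$.*

We first write down the output distribution of `Peel`. For a finite set $S\subseteq\Theta$, let

$$U_\theta(S)=\bigcup_{\theta'\in S,\ \theta'\prec\theta}E_{\theta'},\qquad \bar s_\theta(S,D)=s_\theta\big(D\setminus U_\theta(S)\big).$$

In a run with output $S$, the score of $\theta$ at its turn is $\bar s_\theta(S,D)$. Hence `Peel`$(T,D)$ returns $S$ with probability

$$P_D(S)=\prod_{\theta\in S}\pi\big(\bar s_\theta(S,D)\big)\prod_{\theta\notin S}\Big(1-\pi\big(\bar s_\theta(S,D)\big)\Big).\tag{2}$$

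The products may run over all of $\Theta$. Indeed, an unvisited candidate has $\bar s_\theta(S,D)=0$ by (P1), and $\pi(0)=0$.

Say that $S$ is *$j$-supported by $D$* if $\bar s_\theta(S,D)>j$ for every $\theta\in S$.

**Claim 3.3.** *Let $|D|\le m$ and let $j\ge1$ be an integer.*

1. *The output of `Peel`$(T,D)$ has size at most $m$.*
2. *The output is $j$-supported by $D$ except with probability at most $N2^{j-T}$.*
3. *If $D=D_0+W$ with $|W|=j$, and $S$ is $j$-supported by $D$, then $P_D(S)\le2^jP_{D_0}(S)$.*

*Proof.* By (P1), $s_\theta(D_{\rm rem})\le|D_{\rm rem}\cap E_\theta|$. Every acceptance therefore deletes at least one point, which gives the first item.

At most $N$ candidates are visited. A candidate whose current score is at most $j$ is accepted with probability at most $2^{j-T}$. A union bound gives the second item.

For the third, let $\Delta_\theta=\bar s_\theta(S,D)-\bar s_\theta(S,D_0)$. By (P1),

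$$0\le\Delta_\theta\le\big|W\cap(E_\theta\setminus U_\theta(S))\big|.$$

Since $\pi$ is nondecreasing, each factor of (2) with $\theta\notin S$ is no larger for $D$ than for $D_0$. The sets $E_\theta\setminus U_\theta(S)$ with $\theta\in S$ are pairwise disjoint, so $\sum_{\theta\in S}\Delta_\theta\le j$. Because $S$ is $j$-supported, $\bar s_\theta(S,D_0)\ge1$ for each $\theta\in S$. For these $\theta$ we thus have

$$\pi(\bar s_\theta(S,D))\le2^{\Delta_\theta}\,\pi(\bar s_\theta(S,D_0)).$$

Multiplying the factors finishes the proof. ∎

The accepted regions depend on the data. The next claim shows that, even so, those with tiny probability under $h$ capture few samples from $h$. Let $\Gamma(S)$ be the union of the regions $E_\theta$ with $\theta\in S$ and $h(E_\theta)<1/(4m^2)$.

**Claim 3.4.** *Let $D=D_0+\{Y_1,\dots,Y_r\}$, where $D_0$ is fixed, the $Y_i$ are i.i.d. from $h$, and $|D|\le m$. Let $S$ be the output of `Peel`$(T,D)$. With probability at least $1-2\cdot2^{-t}$, fewer than $t$ of the $Y_i$ lie in $\Gamma(S)$.*

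*Proof.* Fix $I\subseteq[r]$ with $|I|=t$. Let $Y_I$ be the samples indexed by $I$, and let $D_{-I}$ be the rest of $D$. Summing over the countably many finite sets $S'\subseteq\Theta$, we have

$$
\begin{aligned}
\Pr\big[S\text{ is }t\text{-supported by }D,\ Y_I\subseteq\Gamma(S)\big]
&\le2^t\,\mathbb E\sum_{S'}P_{D_{-I}}(S')\,\mathbf 1[Y_I\subseteq\Gamma(S')]\\
&=2^t\,\mathbb E\sum_{S'}P_{D_{-I}}(S')\,h(\Gamma(S'))^t\\
&\le(2m)^{-t}.
\end{aligned}
$$

The first line is Claim 3.3(3). The second uses the independence of $Y_I$ and $D_{-I}$. For the third, note that $P_{D_{-I}}(S')>0$ implies $|S'|\le m$, and hence $h(\Gamma(S'))\le1/(4m)$.

There are at most $m^t$ choices of $I$, so these events have total probability at most $2^{-t}$. By Claim 3.3(2), $S$ fails to be $t$-supported with probability at most $N2^{t-T}\le2^{-t}$. ∎

*Proof of Theorem 3.2.* The bound on the output size is Claim 3.3(1).

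**Privacy.** Let $|D_0|\le m-1$, let $x$ be any point, and let $O$ be a set of outputs. Claim 3.3 with $j=1$ gives

$$P_{D_0+x}(O)\le2P_{D_0}(O)+N2^{1-T}\le2P_{D_0}(O)+2^{-t}.\tag{3}$$

Let $X$ and $X'$ differ in one entry. Condition on the random choices in the blocks that do not contain this entry, and let $D_0$ be the points taken from those blocks. Write the remaining block as $x_1,x_2,\dots,x_b$ in $X$ and as $x_1',x_2,\dots,x_b$ in $X'$. The conditional probability of $O$ on input $X$ is

$$Q=\frac12P_{D_0}(O)+\frac1{2b}\sum_{i=1}^bP_{D_0+x_i}(O).$$

The corresponding probability $Q'$ for $X'$ differs only in the term $i=1$, and $Q'\ge\frac12P_{D_0}(O)$. By (3),

$$Q-Q'\le\frac1{2b}P_{D_0+x_1}(O)\le\frac1bP_{D_0}(O)+2^{-t}\le\varepsilon Q'+2^{-t}.$$

Thus $Q\le e^\varepsilon Q'+2^{-t}$. Averaging over the other blocks proves privacy.

**Accuracy.** Write $g=\omega h+(1-\omega)h'$, and generate each sample by first choosing between $h$ and $h'$. The number $r$ of points of $D$ drawn from $h$ has distribution $\mathrm{Bin}(m,\omega/2)$. By a Chernoff bound, $r\ge\omega m/4$ except with probability $e^{-\omega m/16}$.

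Condition on the positions taken, on which of them were drawn from $h$, and on the values of the others. The $r$ points drawn from $h$ form an i.i.d. sample $Y$. Assume $r\ge\omega m/4$. By (1) and Claim 3.4, except with probability $3\cdot2^{-t}$, we have $s_{\theta^*}(Y)\ge2T$ and $|Y\cap\Gamma(S)|<t$.

Suppose that both hold and that $S$ contains no $\theta\prec\theta^*$ with $h(E_\theta)\ge1/(4m^2)$. Then $U_{\theta^*}(S)\subseteq\Gamma(S)$, so (P1) gives

$$\bar s_{\theta^*}(S,D)\ge s_{\theta^*}\big(Y\setminus\Gamma(S)\big)\ge2T-t\ge T.$$

Since $\pi(T)=1$, formula (2) forces $\theta^*\in S$. ∎

## 4 List-decoding Gaussians

We now build a peeling system whose candidates are Gaussians and use it to obtain a list-decodable learner.

### 4.1 Coarse Approximations

The following relation describes what the scan reveals about a component. It is not symmetric.

**Definition 4.1.** Let $f,\theta\in\mathcal G$ and $K\ge1$. We say that $f$ is *$K$-near* $\theta$ if

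$$\|A_\theta^{-1}A_f\|\le K,\qquad\|A_\theta^{-1}(\mu_f-\mu_\theta)\|\le K,\qquad|\det(A_\theta^{-1}A_f)|\ge K^{-d}.$$

These three quantities do not change if $A_\theta$ is replaced by any $M$ with $MM^\top=\Sigma_\theta$, because $A_\theta^{-1}M$ is then orthogonal.

The definition allows $A_\theta^{-1}A_f$ to have a singular value that is exponentially small in $d$. A uniform grid of parameters would therefore be too large, and we count by volume instead.

**Lemma 4.2.** *Let $\theta\in\mathcal G$, $K\ge1$, and $\zeta\in(0,1)$. A set of Gaussians in $\mathcal G$ that are $K$-near $\theta$ and have pairwise total variation distance greater than $\zeta$ has at most $(8dK^2/\zeta)^p$ members.*

*Proof.* Applying the map $z_\theta$, we may assume that $\theta=\mathcal N(0,I)$. Identify $\mathcal M\times\mathbb R^d$ with $\mathbb R^p$, and let a point $(A,\mu)$ represent $\mathcal N(\mu,AA^\top)$. Put $\rho=\zeta/(4d)$. To each $f$ in the set, associate

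$$Q_f=\big\{(A_f(I+\Delta),\ \mu_f+A_fv):(\Delta,v)\in[-\rho,\rho]^p\big\}.$$

Here $\|\Delta\|_F\le\zeta/4$ and $\|v\|\le\zeta/4$. By Proposition A.1 and affine invariance, every point of $Q_f$ represents a Gaussian within distance $\zeta/4$ of $f$. The sets $Q_f$ are therefore disjoint. They lie in $[-2K,2K]^p$, because $\|A_f\|\le K$ and $\|\mu_f\|\le K$.

The linear map $(\Delta,v)\mapsto(A_f\Delta,A_fv)$ acts as $A_f$ on each of $p/d$ copies of $\mathbb R^d$. These copies are $v$ and either the diagonal of $\Delta$ or its $d$ columns. Hence

$$\mathrm{vol}(Q_f)=(\det A_f)^{p/d}(2\rho)^p\ge(2\rho/K)^p.$$

The number of sets is at most $(4K)^p/(2\rho/K)^p=(8dK^2/\zeta)^p$. ∎

Let $\mathcal C(\theta,K,\zeta)$ be a maximal set of the kind in Lemma 4.2, fixed in advance. By maximality, every $f\in\mathcal G$ that is $K$-near $\theta$ is within distance $\zeta$ of one of its members.

### 4.2 A Peeling System for Gaussians

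Let $\Theta$ be a maximal subset of $\mathcal G$ whose members have pairwise distance greater than $1/20$. It is countable because $L^1(\mathbb R^d)$ is separable, and every $f\in\mathcal G$ is within $1/20$ of one of its members. Order $\Theta$ by increasing $\det A_\theta$, breaking ties by a fixed enumeration.

Given $\omega\in(0,1)$, set

$$R=5\sqrt{d/\omega},\qquad\tau=\omega/16,\qquad E_\theta=\{x:\|z_\theta(x)\|\le R\}.$$

A *$\theta$-slab* is a set $\{x:|\langle u,z_\theta(x)\rangle-c|\le\tau\}$ with $u\in\mathcal U$ and $c\in\mathbb R$. Define

$$s_\theta(D)=\min\big\{|D\cap(E_\theta\setminus H)|:H\text{ is a }\theta\text{-slab}\big\}.$$

Each count in this minimum satisfies (P1), so $s_\theta$ does too. Claim 4.4 below verifies (P2).

In the following algorithm, $C_0\ge2$ is an absolute constant that is fixed in the analysis.

> **Algorithm 3: `Peeling-Decoder`$(\alpha,\beta,\omega,\varepsilon,\delta,X)$**
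>
> **Input:** a dataset $X$ of $m\lceil2/\varepsilon\rceil$ points, with $m$ as in step 1. **Output:** a list $\widehat{\mathcal F}\subseteq\mathcal G$.
>
> 1. Set $t=\lceil\log(4/\beta\delta)\rceil$, $\ \Lambda=p\log(2d/\omega)+t$, and $m=\lceil C_0\Lambda/\omega\rceil$.
> 2. Set $K_0=R\sqrt d/\tau$, $\ N=m^{d+1}(160dK_0^2)^p$, and $T=2t+\lceil\log N\rceil$.
> 3. Set $\eta=\omega/(4m^2)$ and $K_1=2R/\eta^2$.
> 4. Compute $S\gets$ `Private-Peel`$(\varepsilon,m,T,X)$.
> 5. Return $\widehat{\mathcal F}=\bigcup_{\theta\in S}\mathcal C(\theta,K_1,\alpha)$.

**Lemma 4.3.** *For all $\alpha,\beta,\omega,\varepsilon,\delta\in(0,1)$, Algorithm 3 is an $(\varepsilon,\delta)$-DP $L$-list-decodable learner for $\mathcal G$ with*

$$\log L=O\Big(p\log\frac{2d}{\alpha\omega}+\alpha\log\frac1{\beta\delta}\Big).$$

*The number of samples it uses is*

$$O\left(\frac{p\log(2d/\omega)+\log(1/\beta\delta)}{\omega\varepsilon}\right).$$

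The proof rests on three claims. The first holds for arbitrary datasets, as privacy requires.

**Claim 4.4.** *If $|D|\le m$, then at most $N$ candidates have $s_\theta(D)>0$.*

*Proof.* Suppose that $s_\theta(D)>0$, and let $Z=z_\theta(D\cap E_\theta)$. This is a nonempty subset of the ball of radius $R$ about the origin. Fix $z_0\in Z$. No $\theta$-slab contains $D\cap E_\theta$, so

$$\text{for every }u\in\mathcal U\text{ there is }z\in Z\text{ with }|\langle u,z-z_0\rangle|>\tau.\tag{4}$$

We choose $z_1,\dots,z_d\in Z$ and a matrix $B\in\mathcal M$ as follows.

- *Axis-aligned case.* Let $z_j$ satisfy (4) for $u=e_j$. Let $B$ be diagonal with $B_{jj}=\langle e_j,z_j-z_0\rangle$. Then $\tau<|B_{jj}|\le2R$.
- *General case.* Choose the $z_j$ to maximize $|\det B|$, where $B$ has columns $z_j-z_0$. By (4), the vectors $z-z_0$ span $\mathbb R^d$, so $B$ is invertible. By Cramer's rule and maximality, each $z\in Z$ satisfies $z-z_0=By$ for some $y$ with $\|y\|_\infty\le1$. (This is the barycentric spanner argument of [AK08].) Now (4) gives $\tau<\sqrt d\,\|B^\top u\|$ for every unit vector $u$.

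In both cases $\|B^{-1}\|\le\sqrt d/\tau$, and Hadamard's inequality gives $|\det B|\le(2R)^d$.

Let $x_0,\dots,x_d\in D$ be the points with $z_\theta(x_j)=z_j$, and let $M=A_\theta B$. In the first case $M$ is diagonal with entries $\langle e_j,x_j-x_0\rangle$. In the second it has columns $x_j-x_0$. Thus the Gaussian $\phi=\mathcal N(x_0,MM^\top)\in\mathcal G$ is determined by $(x_0,\dots,x_d)$ alone. Moreover,

$$M^{-1}A_\theta=B^{-1},\qquad M^{-1}(\mu_\theta-x_0)=-B^{-1}z_0.$$

Since $K_0=R\sqrt d/\tau\ge\max\{2R,\sqrt d/\tau\}$, it follows that $\theta$ is $K_0$-near $\phi$.

There are at most $m^{d+1}$ choices of $(x_0,\dots,x_d)$. By Lemma 4.2 with $\zeta=1/20$, each accounts for at most $(160dK_0^2)^p$ members of $\Theta$. ∎

For the other two claims, fix $f\in\mathcal G$ and $\theta^*\in\Theta$ with $d_{\mathrm{TV}}(f,\theta^*)\le1/20$. Projection does not increase total variation distance. So by Proposition A.2, for $x\sim f$ and every unit vector $u$,

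$$\langle u,z_{\theta^*}(x)\rangle\sim\mathcal N(a,\sigma^2)\quad\text{for some }|a|\le\tfrac14\text{ and }\tfrac12\le\sigma\le\tfrac32.\tag{5}$$

In particular, the singular values of $A_{\theta^*}^{-1}A_f$ lie in $[1/2,3/2]$, and $f$ is $2$-near $\theta^*$.

**Claim 4.5.** *There is an absolute constant $C_1$ with the following property. If $h$ is a distribution with $\omega h\le f$, and $Y\sim h^r$ with $r\ge C_1(d+t)$, then $s_{\theta^*}(Y)\ge r/2$ with probability at least $1-2^{-t}$.*

*Proof.* By (5), $\mathbb E_{x\sim f}\|z_{\theta^*}(x)\|^2\le3d$. Markov's inequality gives $f(\mathbb R^d\setminus E_{\theta^*})\le3d/R^2\le\omega/8$. The densities in (5) are bounded by 1, so every $\theta^*$-slab $H$ has $f(H)\le2\tau=\omega/8$. Since $h\le f/\omega$, we get $h(E_{\theta^*}\setminus H)\ge3/4$ for every such $H$.

A slab is an intersection of two halfspaces, and $E_{\theta^*}$ is fixed. The sets $E_{\theta^*}\setminus H$ therefore form a family of VC dimension $O(d)$. Apply Lemma 2.3 with error $1/4$. ∎

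**Claim 4.6.** *If $\theta\prec\theta^*$ and $f(E_\theta)\ge\eta$, then $f$ is $K_1$-near $\theta$.*

*Proof.* Let $B=A_\theta^{-1}A_f$ and $v=A_\theta^{-1}(\mu_f-\mu_\theta)$. By the choice of order,

$$\det B\ge\det(A_{\theta^*}^{-1}A_f)\ge2^{-d}\ge K_1^{-d}.$$

Let $x\sim f$ and let $u$ be a unit vector. The variable $\langle u,z_\theta(x)\rangle$ is Gaussian with mean $\langle u,v\rangle$ and standard deviation $\|B^\top u\|$. It lies in $[-R,R]$ with probability at least $\eta$. Bounding its density gives $\eta\le R/\|B^\top u\|$. Hence $\|B\|\le R/\eta\le K_1$.

If $\|v\|\le R$, we are done. Otherwise take $u=v/\|v\|$. Chebyshev's inequality gives $\eta\le\|B\|^2/(\|v\|-R)^2$, so $\|v\|\le R+R\eta^{-3/2}\le K_1$. ∎

*Proof of Lemma 4.3.*

**Privacy.** By Claim 4.4 we have an $(m,N)$-peeling system. Theorem 3.2 shows that step 4 is $(\varepsilon,2^{-t})$-DP, and $2^{-t}\le\delta$. Step 5 is post-processing.

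**Sample complexity.** We first fix $C_0$. Using $m\le2C_0\Lambda/\omega$, $\ p\le2d^2$, and $\log x\le x$, we have

$$p\log m\le p\log(2C_0)+p\log\frac1\omega+p\log p+p\log\frac\Lambda p\le(\log(2C_0)+4)\Lambda.$$

Also $d+1\le p$ and $K_0=80d/\omega^{3/2}$. Hence $T=O(\Lambda\log C_0)$, where the implied constant does not depend on $C_0$. Since $\omega m\ge C_0\Lambda$, a large enough absolute constant $C_0$ ensures that

$$\omega m/4\ge\max\{4T,\ C_1(d+t)\}\qquad\text{and}\qquad e^{-\omega m/16}\le2^{-t}.\tag{6}$$

The algorithm then uses $m\lceil2/\varepsilon\rceil=O(\Lambda/\omega\varepsilon)$ samples.

**Bound on $|\widehat{\mathcal F}|$.** By Theorem 3.2 and Lemma 4.2, we may take $L=m(8dK_1^2/\alpha)^p$. Both $m$ and $K_1$ are at most $(2dt/\omega)^{O(1)}$, so

$$\log L=O\Big(p\log\frac{2d}{\alpha\omega}+p\log t\Big).$$

The stated bound follows because

$$p\log t=p\log\frac p\alpha+p\log\frac{\alpha t}p\le p\log\frac p\alpha+\alpha t.$$

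**Accuracy.** Suppose that $|f\wedge g|\ge\omega$, and let $h=(f\wedge g)/|f\wedge g|$. Then $\omega h\le f$ and $\omega h\le g$. Claim 4.5 and (6) show that $\theta^*$ satisfies (1). By Theorem 3.2, one of the following holds with probability at least $1-4\cdot2^{-t}\ge1-\beta$.

- The set $S$ contains $\theta^*$. We saw that $f$ is $2$-near $\theta^*$, so it is also $K_1$-near $\theta^*$.
- The set $S$ contains some $\theta\prec\theta^*$ with $h(E_\theta)\ge1/(4m^2)$. Then $f(E_\theta)\ge\eta$, so $f$ is $K_1$-near $\theta$ by Claim 4.6.

In either case, step 5 returns a list containing a Gaussian within distance $\alpha$ of $f$. ∎

## 5 Learning Mixtures of Gaussians

We can now prove Theorem 1.1. Recall that $p=2d$ in the axis-aligned case and $p=d^2+d$ in the general case.

**Theorem 5.1.** *For all $k,d\ge1$ and $\alpha,\beta,\varepsilon,\delta\in(0,1)$, there is an $(\varepsilon,\delta)$-DP proper $3$-agnostic learner for $k\text{-mix}(\mathcal G)$ that uses*

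$$O\left(\frac{kp\log(2kd/\alpha)+\log(1/\beta)}{\alpha^2}+\frac{kp\log(2kd/\alpha)+k\log(1/\beta\delta)}{\alpha\varepsilon}\right)$$

*samples.*

The learner is the reduction of [AAL21], run with the new decoder. We extend its analysis to the agnostic setting.

> **Algorithm 4: `Peel-and-Select`$(\alpha,\beta,\varepsilon,\delta,k,X)$**
>
> **Input:** a dataset $X$, split into parts $X_1$ and $X_2$ of the sizes required in steps 2 and 4. **Output:** a mixture $\widehat g\in k\text{-mix}(\mathcal G)$.
>
> 1. Set $\alpha'=\alpha/13$, $\ \omega=\alpha'/k$, and $q=\lceil k/\alpha'\rceil$.
> 2. Compute $\widehat{\mathcal F}\gets$ `Peeling-Decoder`$(\alpha',\beta/2k,\omega,\varepsilon,\delta,X_1)$.
> 3. Let $\mathcal K$ be the set of mixtures of $k$ members of $\widehat{\mathcal F}\cup\{\mathcal N(0,I)\}$, with repetition allowed, whose weights are multiples of $1/q$.
> 4. Run the learner of Lemma 2.5 for $\mathcal K$ on $X_2$, with parameters $\alpha'$, $\beta/2$, and $\varepsilon$. Return its output.

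*Proof of Theorem 5.1.*

**Privacy.** Steps 2 and 4 are private by Lemmas 4.3 and 2.5, and they use disjoint parts of the data. Parallel composition applies.

**Accuracy.** Let $g$ be the data distribution and let $\mathrm{OPT}=d_{\mathrm{TV}}(g,k\text{-mix}(\mathcal G))$. Fix $f=\sum_{i=1}^kw_if_i\in k\text{-mix}(\mathcal G)$ with $d_{\mathrm{TV}}(f,g)\le\mathrm{OPT}+\alpha'$. Let $J=\{i:|f_i\wedge g|\ge\omega\}$, and let $f'$ be obtained from $f$ by replacing each $f_i$ with $i\notin J$ by $\mathcal N(0,I)$.

For nonnegative numbers, $\min\{a+b,c\}\le\min\{a,c\}+\min\{b,c\}$. Since $f\le f'+\sum_{i\notin J}f_i$, this gives

$$|f\wedge g|\le|f'\wedge g|+\sum_{i\notin J}|f_i\wedge g|\le|f'\wedge g|+k\omega.$$

Hence $d_{\mathrm{TV}}(f',g)\le\mathrm{OPT}+2\alpha'$.

By Lemma 4.3 and a union bound, with probability at least $1-\beta/2$, every $f_i$ with $i\in J$ is within $\alpha'$ of a member of $\widehat{\mathcal F}$. Substituting these members changes $f'$ by at most $\alpha'$ in total variation distance. Next, round the first $k-1$ weights down to multiples of $1/q$ and give the remaining mass to the last component. This moves mass at most $k/q\le\alpha'$. Therefore $d_{\mathrm{TV}}(g,\mathcal K)\le\mathrm{OPT}+4\alpha'$.

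The sample $X_2$ is independent of $\mathcal K$. By Lemma 2.5, with overall probability at least $1-\beta$,

$$d_{\mathrm{TV}}(g,\widehat g)\le3(\mathrm{OPT}+4\alpha')+\alpha'=3\,\mathrm{OPT}+\alpha.$$

**Sample complexity.** Lemma 4.3 gives

$$|X_1|=O\left(\frac{kp\log(2kd/\alpha)+k\log(1/\beta\delta)}{\alpha\varepsilon}\right).\tag{7}$$

Since $|\mathcal K|\le((L+1)(q+1))^k$, it also gives

$$\log|\mathcal K|=O\big(kp\log(2kd/\alpha)+\alpha k\log(1/\beta\delta)\big).\tag{8}$$

Substitute (8) into Lemma 2.5 with $V=2\log|\mathcal K|$. The second term of (8) contributes $O(k\log(1/\beta\delta)(1/\alpha+1/\varepsilon))$ samples, which is within (7). The other terms appear in the stated bound. ∎

In one dimension, a better choice of $\mathcal Y$ removes the logarithm from the non-private term.

**Corollary 5.2.** *For $d=1$, there is an $(\varepsilon,\delta)$-DP proper $3$-agnostic learner for $k\text{-mix}(\mathcal G)$ that uses*

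$$O\left(\frac{k+\log(1/\beta)}{\alpha^2}+\frac{k\log(2k/\alpha\beta\delta)}{\alpha\varepsilon}\right)$$

*samples. Suppose that $k\ge2$, $\beta=1/3$, $\alpha$ is at most a small absolute constant, and $\delta\le\min\{\varepsilon^2,\alpha/k\}$. Then the realizable and the $3$-agnostic sample complexities are both $\Theta(k/\alpha^2+k\log(1/\delta)/\alpha\varepsilon)$.*

*Proof.* By Proposition A.3, step 4 can take $\mathcal Y$ to be the unions of at most $4k$ intervals. This family has VC dimension $8k$. The upper bound follows from (7), (8), and Lemma 2.5.

Under the additional assumptions, $\log(2k/\alpha\beta\delta)=O(\log(1/\delta))$ and $\log(\varepsilon/\delta)\ge\frac12\log(1/\delta)$. Theorem B.1 then gives the matching lower bound. ∎

## Appendix A: Useful Facts

**Proposition A.1.** *If $\|\Delta\|_F\le x$ and $\|v\|\le x$ with $x\le1/2$, then*

$$d_{\mathrm{TV}}\big(\mathcal N(v,(I+\Delta)(I+\Delta)^\top),\ \mathcal N(0,I)\big)\le x.$$

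*Proof.* The Kullback–Leibler divergence of the first distribution from the second is

$$\tfrac12\|v\|^2+\tfrac12\|\Delta\|_F^2+\operatorname{tr}\Delta-\ln\det(I+\Delta).$$

For $j\ge2$ we have $|\operatorname{tr}\Delta^j|\le x^j$. The power series of the logarithm then gives $|\operatorname{tr}\Delta-\ln\det(I+\Delta)|\le\sum_{j\ge2}x^j/j\le x^2$. The divergence is thus at most $2x^2$, and Pinsker's inequality finishes the proof. ∎

**Proposition A.2.** *If $d_{\mathrm{TV}}(\mathcal N(a,\sigma^2),\mathcal N(0,1))\le1/20$, then $|a|\le1/4$ and $1/2\le\sigma\le3/2$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. Comparing the two measures on $(-\infty,a]$ and on $(-\infty,a+\sigma]$ gives

$$|\Phi(a)-1/2|\le0.05,\qquad|\Phi(a+\sigma)-\Phi(1)|\le0.05.$$

Since $\Phi(1/4)>0.59$, we get $|a|\le1/4$. Since $\Phi(3/4)<0.78$, $\ 0.841<\Phi(1)<0.842$, and $\Phi(5/4)>0.894$, we get $3/4\le a+\sigma\le5/4$. ∎

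**Proposition A.3.** *Let $f$ and $f'$ be mixtures of $k$ univariate Gaussians. Then $d_{\mathrm{TV}}(f,f')=\sup_E|f(E)-f'(E)|$, where $E$ ranges over unions of at most $4k$ intervals.*

*Proof.* Kalai, Moitra, and Valiant [KMV10] show that a nontrivial linear combination of $j$ univariate Gaussian densities with distinct variances has at most $2(j-1)$ zeros. If the $2k$ variances are distinct, the set $\{f>f'\}$ is therefore a union of at most $4k$ intervals, and the identity holds. Both sides are continuous in $f$ and $f'$ with respect to total variation distance. The general case follows by perturbing the variances. ∎

*Proof of Lemma 2.5.* Write $\|f-f'\|_{\mathcal Y}=\sup_{E\in\mathcal Y}|f(E)-f'(E)|$, and let $g_n$ be the empirical distribution. Output $f\in\mathcal K$ with probability proportional to $\exp(-\varepsilon n\|f-g_n\|_{\mathcal Y}/2)$.

This is the exponential mechanism [MT07] for a score of sensitivity $1/n$, so it is $(\varepsilon,0)$-DP. With probability at least $1-\beta/2$, the score of its output $\widehat g$ exceeds the minimum by at most $\xi=2\ln(2|\mathcal K|/\beta)/\varepsilon n$. Let $f^*\in\mathcal K$ be closest to $g$. Then

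$$
\begin{aligned}
d_{\mathrm{TV}}(g,\widehat g)&\le d_{\mathrm{TV}}(g,f^*)+\|f^*-\widehat g\|_{\mathcal Y}\\
&\le d_{\mathrm{TV}}(g,f^*)+2\|f^*-g_n\|_{\mathcal Y}+\xi\\
&\le3\,d_{\mathrm{TV}}(g,f^*)+2\|g-g_n\|_{\mathcal Y}+\xi.
\end{aligned}
$$

For the stated $n$ we have $\xi\le\alpha/2$, and Lemma 2.3 gives $\|g-g_n\|_{\mathcal Y}\le\alpha/4$ with probability at least $1-\beta/2$.

Finally, the sets $\{f>f'\}$ with $f,f'\in\mathcal K$ always form a valid family $\mathcal Y$. There are at most $|\mathcal K|^2$ of them, so their VC dimension is at most $2\log|\mathcal K|$. ∎

## Appendix B: Lower Bounds for Mixtures

This appendix proves Theorem 1.2. We place $k-1$ single-Gaussian problems far apart, as is usual in lower bounds for mixtures [SOAJ14, ABH+20, AMN24]. We then apply fingerprinting [BUV14, DSS+15, KLSU19] and group privacy.

**Theorem B.1.** *There is an absolute constant $c>0$ with the following property. Let $k\ge2$, $d\ge1$, $0<\alpha\le c$, $\varepsilon\in(0,1)$, and $0<\delta\le\varepsilon/\sqrt d$. Suppose that an $(\varepsilon,\delta)$-DP algorithm learns every mixture of $k$ identity-covariance Gaussians to error $\alpha$, with probability at least $2/3$, from $n$ samples. Then*

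$$n\ge c\left(\frac{kd}{\alpha^2}+\frac{kd}{\alpha\varepsilon}+\frac{k\log(\varepsilon/\delta)}{\alpha\varepsilon}\right).$$

Fix such a learner. Let $\ell=k-1$, $\lambda\in(0,1]$, and $w=\lambda/\ell$. For a spacing $H>0$, put $c_i=iHe_1$. For $\nu=(\nu_1,\dots,\nu_\ell)\in(\mathbb R^d)^\ell$, define

$$g_\nu=(1-\lambda)\,\mathcal N(0,I)+w\sum_{i=1}^\ell\mathcal N(c_i+\nu_i,I).$$

Let $\mathcal V_B=\{\nu:\max_i\|\nu_i\|\le B\}$.

**Claim B.2.** *For every $B>0$, there are a spacing $H$ and an $(\varepsilon,\delta)$-DP estimator $\widetilde\nu$ with the following property. For each $\nu\in\mathcal V_B$, given $n$ samples from $g_\nu$, with probability at least $2/3$,*

$$\frac1\ell\sum_{i=1}^\ell\min\{1,\|\widetilde\nu_i-\nu_i\|\}\le\frac{12\alpha}\lambda.\tag{9}$$

*Proof.* The sets $\Omega_i=\{x:|x_1-iH|<H/2\}$ are disjoint. Take $H$ so large that $\mathcal N(c_i+v,I)$ has mass at most $\alpha/2$ outside $\Omega_i$ whenever $\|v\|\le B$.

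For $\nu,\nu'\in\mathcal V_B$, write $g_\nu-g_{\nu'}=w\sum_i\psi_i$, where $\psi_i$ is the difference of the $i$th components. The part of $\psi_i$ outside $\Omega_i$ has $L^1$ norm at most $\alpha$. Hence $\|\sum_i\psi_i\|_1\ge\sum_i\|\psi_i\|_1-2\ell\alpha$. Also,

$$\tfrac12\|\psi_i\|_1=2\Phi(\|\nu_i-\nu_i'\|/2)-1\ge\tfrac13\min\{1,\|\nu_i-\nu_i'\|\}.$$

Together these give

$$d_{\mathrm{TV}}(g_\nu,g_{\nu'})\ge\frac w3\sum_i\min\{1,\|\nu_i-\nu_i'\|\}-\alpha.$$

Fix a finite subset of $\mathcal V_B$ whose mixtures approximate each $g_\nu$, $\nu\in\mathcal V_B$, to within $\alpha$. Let $\widetilde\nu$ be the member whose mixture is closest to the learner's output. When the learner succeeds, $d_{\mathrm{TV}}(g_\nu,g_{\widetilde\nu})\le3\alpha$, which gives (9). ∎

**Claim B.3.** *Let $\rho\in(0,1]$ satisfy $\lambda\rho\ge24000\alpha$, and draw the $\nu_i$ independently from $\mathcal N(0,\rho^2I/d)$. For a suitable $H$, there are an index $i$ and an $(\varepsilon,\delta)$-DP algorithm that maps $n$ samples from $g_\nu$ to a unit vector $u_i$ with $\mathbb E\langle u_i,\nu_i\rangle\ge\rho/10$.*

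*Proof.* Choose $B$ so large that $\mathbb E[\|\nu_i\|\mathbf 1[\nu\notin\mathcal V_B]]\le\rho/100$ for all $i$, and apply Claim B.2. Let $u_i=\widetilde\nu_i/\|\widetilde\nu_i\|$, or $u_i=e_1$ if $\widetilde\nu_i=0$. Put $\Delta_i=\|\nu_i\|-\langle u_i,\nu_i\rangle$. Then

$$\Delta_i\le2\min\{\|\widetilde\nu_i-\nu_i\|,\|\nu_i\|\}\le200\min\{1,\|\widetilde\nu_i-\nu_i\|\}+\|\nu_i\|^2/50.$$

The last step follows by considering whether $\|\nu_i\|\le100$.

Let $F$ be the event that $\nu\in\mathcal V_B$ and (9) holds. Since $\mathbb E\|\nu_i\|^2=\rho^2\le\rho$,

$$\frac1\ell\sum_i\mathbb E[\Delta_i\mathbf 1_F]\le\frac{2400\alpha}\lambda+\frac\rho{50}\le\frac\rho{10}+\frac\rho{50}.$$

Given any $\nu\in\mathcal V_B$, the event $F$ fails with probability at most $1/3$. So $\mathbb E[\Delta_i\mathbf 1_{F^c}]\le\frac23\mathbb E\|\nu_i\|+\rho/50$. Finally, $\mathbb E\|\nu_i\|\ge\mathbb E\|\nu_i\|_1/\sqrt d\ge3\rho/4$. The average of $\mathbb E\langle u_i,\nu_i\rangle$ over $i$ is therefore at least $\rho/4-\rho/10-\rho/25\ge\rho/10$. ∎

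*Proof of Theorem B.1.* It suffices to prove each of the three terms separately. Let $J_j\in\{0,\dots,\ell\}$ be the component that generates the sample $X_j$. When $J_j=i\ge1$, write $X_j=c_i+\nu_i+\xi_j$ with $\xi_j\sim\mathcal N(0,I)$. Let $n_i$ be the number of samples with $J_j=i$.

For the first two terms, take the prior and the index $i$ from Claim B.3, and put $\Xi=\sum_{j:J_j=i}\xi_j$. Then

$$\Xi-\frac d{\rho^2}\nu_i=\sum_{j:J_j=i}(X_j-c_i)-\Big(n_i+\frac d{\rho^2}\Big)\nu_i.$$

By the formula for a Gaussian posterior mean, the right side has mean zero given all samples and labels. The vector $u_i$ depends only on the samples and the algorithm's coins. Hence

$$\mathbb E\langle u_i,\Xi\rangle=\frac d{\rho^2}\,\mathbb E\langle u_i,\nu_i\rangle\ge\frac d{10\rho}.\tag{10}$$

**The first term.** Take $\lambda=1$ and $\rho=24000\alpha$. The left side of (10) is at most $(\mathbb E\|\Xi\|^2)^{1/2}=\sqrt{nwd}$. Thus $n\ge d/(100\rho^2w)=\Omega(kd/\alpha^2)$.

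**The second term.** Take $\rho=1$ and $\lambda=24000\alpha$. Fix $j$ and condition on $J_j=i$. Let $u_i'$ be the output when $X_j$ is replaced by $0$. Put $W=\langle u_i,\xi_j\rangle$ and $W'=\langle u_i',\xi_j\rangle$, both of which are at most $\|\xi_j\|$ in absolute value.

For fixed $\nu$ and fixed data, integrate the privacy inequality over the tails of the positive and negative parts. This gives

$$\mathbb EW_+\le e^\varepsilon\,\mathbb EW'_++\delta\|\xi_j\|,\qquad\mathbb EW_-\ge e^{-\varepsilon}\,\mathbb EW'_--\delta\|\xi_j\|.$$

Now average over $\nu$ and the data, still conditioning on $J_j=i$. The unit vector $u_i'$ is independent of $\xi_j$, so $W'\sim\mathcal N(0,1)$. Therefore

$$\mathbb E[W\mid J_j=i]\le\mathbb EW'+2\varepsilon\,\mathbb E|W'|+2\delta\sqrt d\le4\varepsilon.$$

Summing over $j$ gives $\mathbb E\langle u_i,\Xi\rangle\le4nw\varepsilon$. By (10), $n\ge d/(40w\varepsilon)=\Omega(kd/\alpha\varepsilon)$.

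**The third term.** Take $\lambda=120\alpha$. Draw the $\nu_i$ independently and uniformly from $\{2e_1,4e_1,\dots,2Me_1\}$, and apply Claim B.2 with $B=2M$. Round each $\widetilde\nu_i$ to a nearest point $\widehat\nu_i$ of this set. When (9) holds, $\widehat\nu_i=\nu_i$ for at least nine tenths of the indices. So some $i$ has $\Pr[\widehat\nu_i=\nu_i]\ge0.6$.

Let $s=10nw$. By Markov's inequality, $\Pr[\widehat\nu_i=\nu_i\text{ and }n_i\le s]\ge1/2$. Replacing every sample from component $i$ by $0$ gives a dataset that is independent of $\nu_i$. On that dataset the estimator equals $\nu_i$ with probability $1/M$. When $n_i\le s$, we pass between the two datasets by applying the privacy inequality at most $s$ times. Therefore

$$\frac12\le\frac{e^{\varepsilon s}}M+\delta\,\frac{e^{\varepsilon s}-1}\varepsilon.$$

This holds for every $M$, and $s$ does not depend on $M$. Letting $M\to\infty$ gives

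$$\varepsilon s\ge\ln\Big(1+\frac\varepsilon{2\delta}\Big)\ge\frac12\ln\frac\varepsilon\delta.$$

Since $s=1200\,n\alpha/(k-1)$, we conclude that $n=\Omega(k\log(\varepsilon/\delta)/\alpha\varepsilon)$. ∎
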